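\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,sort,comma,numbers]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\U}{\mathcal U}
\newcommand{\Ubox}{\hat{\mathcal U}}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y_\Omega}
\newcommand{\lo}{\underline u}
\newcommand{\hi}{\bar u}
\newcommand{\lam}{\lambda_{\mathcal U}}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}

\title{Box Approximation in Robust Network Enhancement:\\ A One-Scenario Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the box approximation for network enhancement with uncertain utilities and costs. Rezaei and Wei proved that replacing the utility uncertainty set by its bounding box costs no more than multiplying the utility target by an explicit factor $1+\lam$. Their proof estimates each network structure separately and maximizes a linear-fractional function. We give a shorter proof with the same factor. One explicit convex combination of scenarios lies within a factor $1+\lam$ of the lower corner of the box in every coordinate, and the theorem follows by evaluating the utility there. The construction also explains the constant: it is the value at which the weights of the combination sum to one. The same scenario settles the upper-bound problem, even against a benchmark that observes the utilities before choosing a structure. An example shows that the factor cannot be reduced.
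\end{abstract}

\section{Introduction}

Operators of power, water, and transportation networks often have to choose upgrades before they know what the work will cost or how well each component will perform. Robust models protect against both unknowns, but they can be hard to solve. A natural shortcut is to plan as if every component had its own worst utility. One then wants to know how much this extra caution costs.

\citet{RW} answer this question in the following model. A graph with edge set $E$ carries a nonempty family $\Omega$ of structures, such as paths or spanning trees, whose indicator vectors form the set $\Y$. A plan $x\in\X\subseteq\{0,1\}^E$ raises the utility of each selected edge $e$ from $u_e$ to $u_e+\hat u_e$, where $\hat u_e\ge0$. Utilities and costs range over nonempty compact sets $\U,\mathcal C\subseteq\mathbb R^E_+$. For a target $r$, the robust lower-bound and upper-bound problems are
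\begin{align}
z_{\U}(r)&:=\min_{x\in\X}\Big\{\max_{c\in\mathcal C}\ip{c,x}\;\Big|\;\min_{y\in\Y}\min_{u\in\U}\ip{u+\hat u\cdot x,y}\ge r\Big\},\label{eq:lb}\\
z^{\mathrm{ub}}_{\U}(r)&:=\min_{x\in\X}\Big\{\max_{c\in\mathcal C}\ip{c,x}\;\Big|\;\max_{y\in\Y}\min_{u\in\U}\ip{u+\hat u\cdot x,y}\ge r\Big\}.\label{eq:ub}
\end{align}
The first asks every structure to meet the target, and the second asks at least one to do so.

Our subject is the main guarantee of that paper \citep[Theorem~2]{RW}. It states that the bounding box $\Ubox$ of $\U$ satisfies
\[
z_{\U}(r)\le z_{\Ubox}(r)\le z_{\U}\big((1+\lam)r\big),
\]
where $\lam$ is the constant defined in~\eqref{eq:lambda} below. The theorem and the constant are due to Rezaei and Wei. We add the following.

\begin{itemize}
\item We construct a single scenario in $\U$ that is within a factor $1+\lam$ of the worst utility on all edges at once (Lemma~\ref{lem:scenario}). The full theorem then follows from one chain of inequalities (Theorem~\ref{thm:main}). The proof uses only the definition of convexity and quotes no other result.
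\item We show that the factor is best possible for every choice of the relative widths of the box (Example~\ref{ex:tight}).
\item We obtain the guarantee for~\eqref{eq:ub} from the same scenario, with a stronger benchmark (Corollary~\ref{cor:ub}).
\end{itemize}

\subsection{Literature Review}

Three lines of work bear on our argument: the original proof, approximation by one scenario, and two constructions from economics.

\subsubsection{The Original Proof}

The only earlier proof with the factor $1+\lam$ that we know is that of \citep{RW}, where the work is done in Lemma~1. For each structure, that proof selects the best of the scenarios that minimize a single coordinate. It separates a degenerate case, normalizes the remaining error, and expresses it through a linear-fractional function on a union of faces of the unit cube. It then uses the fact that this function is maximized at a binary vector, compares the binary vectors of each cardinality, and converts the outcome into a ratio of utilities.

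We keep the coordinate-minimizing scenarios and the final comparison of feasible sets from \citep{RW}. The difference is that we average these scenarios, with weights that do not depend on the structure. The selection, the case distinction, the normalization, and the fractional program are then unnecessary.

\subsubsection{Approximation by One Scenario}

Bounding a robust problem through one scenario that dominates the others after scaling is an established technique. \citet{BGS} obtain such bounds from the symmetry of the uncertainty set. \citet{Goerigk} improves the midpoint method by choosing a representative scenario with a linear program, and \citet[Section~5.2]{GKZ} choose the scenario with the best guarantee by convex optimization. \citet{BNSW} compare coupled and constraint-wise uncertainty sets through scaling factors, and \citet{WZ} bound the gap between static and adjustable decisions. Our proof belongs to this tradition. The step we supply is the closed-form scenario that attains the constant of \citep{RW}.

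\subsubsection{Bargaining and Contests}

Averaging the coordinatewise optimal points of a convex set with equal weights is the random dictatorship, or midpoint, construction of bargaining theory; see, for example, \citep{KR}. Our unequal weights have the same form as the equilibrium winning probabilities in the lottery contest with unequal valuations of \citet{HR}. No result from either field is needed below.

\medskip
Section~\ref{sec:lb} proves the guarantee for the lower-bound problem and shows that it is tight. Section~\ref{sec:ub} treats the upper-bound problem, and Section~\ref{sec:conclusion} concludes.

\paragraph{Notation.}
We write $m:=|E|$, $\ip{a,b}:=\sum_e a_eb_e$, and $a\cdot b:=(a_eb_e)_{e\in E}$. The all-ones vector is $\mathbf 1$, and an inequality between vectors holds in each coordinate. An infeasible minimization problem has value $+\infty$. The uncertainty sets need not be polyhedral.

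\section{Guarantee for the Robust Lower-Bound Enhancement}\label{sec:lb}

This section contains the entire proof. We first recall the box and the constant introduced in \citep{RW}.

\begin{definition}[Bounding Box]
Let $\lo_e:=\min_{u\in\U}u_e$ and $\hi_e:=\max_{u\in\U}u_e$. The bounding box of $\U$ is $\Ubox:=\{u\mid\lo\le u\le\hi\}$. When $m\ge2$ and $0<\lo<\hi$, put $\alpha_e:=\lo_e/(\hi_e-\lo_e)$, let $A_k$ be the sum of the $k$ smallest of these numbers (so $A_0=0$), and set
\begin{equation}\label{eq:lambda}
\lam:=\max_{k=2,\dots,m}\frac{k-1}{A_k}.
\end{equation}
\end{definition}

The hypotheses in \citep{RW} are that $m\ge2$, that $\lo>0$, and that $\U$ is convex and full-dimensional. Full dimensionality gives $\lo<\hi$, so these hypotheses imply those of the next lemma.

\begin{lemma}\label{lem:scenario}
Suppose $m\ge2$, $\U$ is convex, and $0<\lo<\hi$. Then some $u^\star\in\U$ satisfies $u^\star\le(1+\lam)\lo$.
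\end{lemma}

\begin{proof}
Put $p_e:=\max\{0,\,1-\lam\alpha_e\}$. A sum of terms $1-\lam\alpha_e$ is largest when it consists of the positive ones, so
\[
\sum_{e\in E}p_e=\max_{S\subseteq E}\sum_{e\in S}(1-\lam\alpha_e)=\max_{k=0,\dots,m}(k-\lam A_k)=1.
\]
The last equality restates~\eqref{eq:lambda}: we have $\lam A_k\ge k-1$ for all $k$ (trivially for $k\le1$), with equality for some $k$.

For each $e$, choose $u^e\in\U$ with $u^e_e=\lo_e$. By convexity, $u^\star:=\sum_{e}p_eu^e$ belongs to $\U$. In coordinate $e$, the point $u^e$ has value $\lo_e$ and the other points have value at most $\hi_e$. Hence
\[
u^\star_e-\lo_e\le(1-p_e)(\hi_e-\lo_e)\le\lam\alpha_e(\hi_e-\lo_e)=\lam\lo_e.\qedhere
\]
\end{proof}

The proof explains formula~\eqref{eq:lambda}. To bring coordinate $e$ within a factor $1+\lambda$ of its minimum, it suffices to give $u^e$ the weight $\max\{0,1-\lambda\alpha_e\}$. One unit of weight is available, and $\lam$ is the value of $\lambda$ at which these demands use it up. Since the largest weight is at least $1/m$, we also recover the bound of \citep[Proposition~4]{RW},
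\[
\lam\le\frac{m-1}{m}\,\max_{e\in E}\frac{\hi_e-\lo_e}{\lo_e}.
\]

Evaluating the utility at $u^\star$ now gives the guarantee.

\begin{theorem}[Rezaei and Wei]\label{thm:main}
Under the hypotheses of Lemma~\ref{lem:scenario}, and for every target $r$, each plan that is feasible for~\eqref{eq:lb} under $\Ubox$ is feasible under $\U$, and
\[
z_{\U}(r)\le z_{\Ubox}(r)\le z_{\U}\big((1+\lam)r\big).
\]
\end{theorem}

\begin{proof}
For all $x\in\X$ and $y\in\Y$, the vectors $\hat u\cdot x$ and $y$ are nonnegative, so
\begin{equation}\label{eq:chain}
\ip{\lo+\hat u\cdot x,y}\;\le\;\min_{u\in\U}\ip{u+\hat u\cdot x,y}\;\le\;\ip{u^\star+\hat u\cdot x,y}\;\le\;(1+\lam)\ip{\lo+\hat u\cdot x,y}.
\end{equation}
The leftmost term is the worst-case utility under $\Ubox$. Minimizing over $y$ shows that a plan meeting the target $r$ under $\Ubox$ meets it under $\U$, and that a plan meeting $(1+\lam)r$ under $\U$ meets $r$ under $\Ubox$. The three problems thus minimize the same objective over nested feasible sets.
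\end{proof}

The chain~\eqref{eq:chain} also contains the estimate for individual structures in \citep[Lemma~1]{RW}. The following example, which is not part of the proof, shows that no smaller function of the numbers $\alpha_e$ can replace $\lam$.

\begin{example}\label{ex:tight}
Fix $m\ge2$ and any vector $\alpha$ with $0<\alpha_1\le\dots\le\alpha_m$. The full-dimensional simplex
\[
\U=\{\alpha+\mathbf 1-s\mid s\ge0,\ \ip{\mathbf 1,s}\le1\}
\]
has $\lo=\alpha$ and $\hi=\alpha+\mathbf 1$, so it realizes the prescribed numbers $\alpha_e$. Let $k$ attain the maximum in~\eqref{eq:lambda}. Take a path with edges $1,\dots,m$, and let the subpath $\{1,\dots,k\}$ be the only structure. Without enhancement, its worst-case utility is $A_k$ under $\Ubox$ and $A_k+k-1=(1+\lam)A_k$ under $\U$.

Given $0\le\mu<\lam$, set $r:=(1+\lam)A_k/(1+\mu)$, and take $\X=\{0,1\}^m$, $\mathcal C=\{\mathbf 1\}$, and $\hat u=r\mathbf 1$. The empty plan meets the target $(1+\mu)r$ under $\U$. Under $\Ubox$ it misses the target $r>A_k$, while enhancing edge $1$ is enough. Therefore
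\[
z_{\Ubox}(r)=1>0=z_{\U}\big((1+\mu)r\big),
\]
and Theorem~\ref{thm:main} fails with $\mu$ in place of $\lam$.\hfill$\triangle$
\end{example}

\section{Guarantee for the Robust Upper-Bound Enhancement}\label{sec:ub}

Because $u^\star$ does not depend on the structure, it remains a nearly worst scenario for an owner who selects the structure after seeing the utilities. The optimal cost for such an owner is
\[
z^{\mathrm{ad}}_{\U}(r):=\min_{x\in\X}\Big\{\max_{c\in\mathcal C}\ip{c,x}\;\Big|\;\min_{u\in\U}\max_{y\in\Y}\ip{u+\hat u\cdot x,y}\ge r\Big\}.
\]
The next result inserts this adjustable benchmark into the guarantee of \citep[Corollary~1]{RW}.

\begin{corollary}\label{cor:ub}
Under the hypotheses of Lemma~\ref{lem:scenario}, and for every target $r$, each plan that is feasible for~\eqref{eq:ub} under $\Ubox$ is feasible under $\U$, and
\[
z^{\mathrm{ub}}_{\U}(r)\le z^{\mathrm{ub}}_{\Ubox}(r)\le z^{\mathrm{ad}}_{\U}\big((1+\lam)r\big)\le z^{\mathrm{ub}}_{\U}\big((1+\lam)r\big).
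\]
\end{corollary}

\begin{proof}
Fix $x\in\X$ and write $f(u,y):=\ip{u+\hat u\cdot x,y}$. Then
\[
\max_{y\in\Y}f(\lo,y)\le\max_{y\in\Y}\min_{u\in\U}f(u,y)\le\min_{u\in\U}\max_{y\in\Y}f(u,y)\le(1+\lam)\max_{y\in\Y}f(\lo,y).
\]
The first inequality holds because $\lo\le u$ on $\U$, the second holds for any function, and the third follows by taking $u=u^\star$. The leftmost term is the left-hand side of the constraint in~\eqref{eq:ub} under $\Ubox$. Hence the feasible set of each of the four problems in the statement contains that of the next, and their objectives agree.
\end{proof}

With only one structure, the lower-bound, upper-bound, and adjustable problems coincide. Example~\ref{ex:tight} therefore shows that the factor in Corollary~\ref{cor:ub} is tight as well.

\section{Conclusion}\label{sec:conclusion}

The box guarantee of Rezaei and Wei follows from a fact about the uncertainty set alone: a weighted average of its coordinate minimizers lies between $\lo$ and $(1+\lam)\lo$. This one scenario serves every plan and every structure in both enhancement problems. The factor cannot be improved using only the relative widths of the box, so a better guarantee must use more information about $\U$ or $\Omega$. One question for further study is the best factor for a given family of structures, such as the spanning trees of a fixed graph.

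\begin{thebibliography}{8}

\bibitem[Bertsimas et~al.(2011)]{BGS}
D.~Bertsimas, V.~Goyal, and X.~A. Sun.
\newblock A geometric characterization of the power of finite adaptability in multistage stochastic and adaptive optimization.
\newblock \emph{Mathematics of Operations Research}, 36(1):24--54, 2011.

\bibitem[Bertsimas et~al.(2023)]{BNSW}
D.~Bertsimas, L.~Na, B.~Stellato, and I.~Wang.
\newblock The benefit of uncertainty coupling in robust and adaptive robust optimization.
\newblock arXiv:2302.10369, 2023.

\bibitem[Goerigk(2018)]{Goerigk}
M.~Goerigk.
\newblock Constructing representative scenarios to approximate robust combinatorial optimization problems.
\newblock arXiv:1802.09792, 2018.

\bibitem[Goerigk et~al.(2019)]{GKZ}
M.~Goerigk, A.~Kasperski, and P.~Zieli\'nski.
\newblock Robust two-stage combinatorial optimization problems under convex uncertainty.
\newblock arXiv:1905.02469, 2019.

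\bibitem[Hillman and Riley(1989)]{HR}
A.~L. Hillman and J.~G. Riley.
\newblock Politically contestable rents and transfers.
\newblock \emph{Economics and Politics}, 1(1):17--39, 1989.

\bibitem[Karos and Rachmilevitch(2019)]{KR}
D.~Karos and S.~Rachmilevitch.
\newblock The midpoint-constrained egalitarian bargaining solution.
\newblock \emph{Mathematical Social Sciences}, 101:107--112, 2019.

\bibitem[Rezaei and Wei(2026)]{RW}
Z.~Rezaei and N.~Wei.
\newblock Robust network enhancement: Formulations and approximations.
\newblock arXiv:2610.34811, 2026.

\bibitem[Wei and Zhang(2024)]{WZ}
N.~Wei and P.~Zhang.
\newblock Adjustability in robust linear optimization.
\newblock \emph{Mathematical Programming}, 208:581--628, 2024.

\end{thebibliography}

\end{document}
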